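# The Cost of a Composite Outcome in Learning Dynamic Treatment Regimens under Cumulative Risk Constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A dynamic treatment regimen with a cumulative risk constraint can be learned by combining benefit and risk into a weighted outcome and solving an unconstrained problem for each weight. This reduction is exact in the population. We show that it is lossy for learning, even when the correct weight is known. In a model with linear optimal rules, every method based on the composite outcome has regret of order at least $n^{-2/3}$, although $\log n/n$ is attainable. In high dimension, the reduction turns a polynomial-time problem into one with no polynomial statistical query algorithm. We give two multistage procedures that keep the outcomes separate. The first satisfies an oracle inequality in which the margin condition is replaced by transversality in the weight. The second applies when the aggressive treatment is both more effective and riskier. It makes one pass of least squares, entering each patient at his or her estimated point of indifference. With a model that is correct only up to an arbitrary bounded positive factor, it attains the rate of a correctly specified regression, up to a logarithm.

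**KEYWORDS:** Benefit-risk tradeoff; Lagrange function; Model misspecification; Outcome weighted learning; Statistical query

## 1. Introduction

A dynamic treatment regimen (DTR) selects each treatment from the patient's history. Regression methods such as Q-learning (Qian and Murphy 2011) are easy to compute but rely on models for conditional means. Direct methods such as outcome weighted learning (O-learning; Zhao et al. 2015) model only the decision rule, but exact search is nonconvex and converges more slowly. For parametric models with a bounded density of patients near the decision boundary, the typical regrets of the two approaches are $n^{-1}$ and $n^{-2/3}$ (Kim and Pollard 1990; Kitagawa and Tetenov 2018; Hu, Kallus, and Mao 2022).

When effective treatments also cause harm, a trial records both a benefit $Y$ and a cumulative risk $R$. Liu et al. (2023) maximize expected benefit subject to a bound on expected risk. They show that the solution is optimal for $O_\gamma=(1-\gamma)Y-\gamma R$ at some weight $\gamma$. They then fit a regimen to each $O_\gamma$ by Q-learning, O-learning, or a multistage ramp loss. Their rates approach $n^{-1/2}$, and their guarantee for the ramp loss assumes that a nonconvex program is solved globally. Related constrained problems are studied by Sakaguchi (2025) and Fuentes-Vicente et al. (2026).

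Liu et al. argue that their problem differs fundamentally from learning with a prespecified utility, because the weight is unknown. Once a weight is proposed, however, each of their methods sees only the composite outcome. We ask what is lost at that step, and whether the second outcome can be used to obtain the robustness of O-learning together with the speed of Q-learning.

This article makes three contributions. First, we prove that the composite outcome loses both statistical accuracy and computational tractability (Theorems 3 and 4). Second, we show that O-learning carried out jointly over stages and weights has average regret of order $\log n/n$ under transversality (Theorem 1). A patient's optimal treatment may switch several times as the weight changes. Third, under a monotone tradeoff, we obtain such rates in polynomial time from misspecified models (Theorem 2). The algorithm also handles many simultaneous risk constraints, a computational problem that Liu et al. leave open.

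The closest earlier work is Kalashnov et al. (2026). For one stage, they estimate a linear benefit-to-cost ratio at the root-$n$ rate without modeling either effect. Our multistage results require no model for such a ratio, and Theorem 1 does not require a priority score to exist. Lizotte, Bowling, and Murphy (2012) compute linear Q-learning fits for all weights. Integrating a decision loss over weights goes back to Schervish (1989). Evaluating a contrast at a state's own threshold is used in Whittle index learning (Avrachenkov and Borkar 2022; Nakhleh and Hou 2022).

On the computational side, Kalai (2007) showed that nested halfspaces can be learned efficiently. Related recent bounds include a rate of $n^{-1/2}$ for bi-Lipschitz single-index models (Hu, Tian, and Yang 2024) and an average squared calibration error of $n^{-2/3}$ against linear functions (Luo, Senapati, and Sharan 2025), both up to logarithms. Our algorithm combines the root-finding step of defensive forecasting (Vovk, Takemura, and Shafer 2005) with the potential function of the second-order perceptron (Cesa-Bianchi, Conconi, and Gentile 2005). Theorem 4 builds on the idea behind the hardness of halfspaces with Massart noise (Chen et al. 2020). To our knowledge, the two separations and the two oracle inequalities are new.

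Section 2 describes the methods. Section 3 gives their guarantees, and Section 4 gives the lower bounds. Section 5 discusses limitations. All proofs are in the supplementary materials that follow.

## 2. Method

### 2.1. Problem Setup and Assumptions

We observe $n\ge2$ independent copies of $(H_1,A_1,\ldots,H_T,A_T,Y,R)$. The treatments $A_t$ take values in $\{-1,+1\}$, the history $H_t\in\mathcal H_t$ contains all earlier histories and treatments, and $|Y|,|R|\le1$. The following conditions describe a sequentially randomized trial.

**Assumption 1.** The observed variables equal the potential outcomes under the treatments received.

**Assumption 2.** Given $H_t$, the treatment $A_t$ is independent of all future potential outcomes.

**Assumption 3.** The assignment probabilities are known, and $p(a\mid H_t)\ge c>0$ for $a=\pm1$.

For a regimen $D=(D_1,\ldots,D_T)$, write $\mathcal Y(D)=E^D[Y]=E[YW(D)]$ and $\mathcal R(D)=E^D[R]=E[RW(D)]$, where

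$$W(D)=\prod_{t=1}^T\frac{\mathbb I\{A_t=D_t(H_t)\}}{p(A_t\mid H_t)}.$$

Let $\mathcal Y^*(\tau)$ be the supremum of $\mathcal Y(D)$ over possibly randomized regimens with $\mathcal R(D)\le\tau$.

Let $Q_{t,\gamma}$ be the optimal Q-function for $O_\gamma$, $\gamma\in[0,1]$. Define the contrast and the regret

$$\Delta_t(h,\gamma)=Q_{t,\gamma}(h,1)-Q_{t,\gamma}(h,-1),\qquad \mathrm{Reg}_\gamma(D)=E^{D^*_\gamma}[O_\gamma]-E^D[O_\gamma].$$

Here $D^*_{t,\gamma}(h)=\mathrm{sign}\,\Delta_t(h,\gamma)$, with $\mathrm{sign}(0)=-1$. The contrast is 4-Lipschitz in $\gamma$. If $\mathrm{Reg}_\gamma(D)\le\epsilon$ for some $\gamma$, no regimen improves both the benefit and the risk of $D$ by more than $\epsilon$. In this sense $D$ is within $\epsilon$ of the benefit-risk frontier.

A *path* is a family $\mathbf D=(D_\gamma)_{\gamma\in[0,1]}$ of regimens. Its average regret is

$$\mathcal E(\mathbf D)=\int_0^1\mathrm{Reg}_\gamma(D_\gamma)\,d\gamma.$$

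We assume that the suprema below are measurable and that empirical maximizers exist. Unless stated otherwise, $C$ denotes a universal constant.

### 2.2. Simultaneous Learning over Stages and Weights

Let $\mathbb D$ be a class of paths. Suppose its stage-$t$ rules, viewed as functions of the pair $(h,\gamma)$, have VC dimension at most $V_t$, where $V_t\ge1$. Put $V=\sum_tV_t$. For example, signs of linear combinations of $d$ features of $(h,\gamma)$ have $V_t\le d$. *Path O-learning* is

$$\widehat{\mathbf D}\in\arg\max_{\mathbf D\in\mathbb D}\ \frac1n\sum_{i=1}^n\int_0^1O_{i,\gamma}W_i(D_\gamma)\,d\gamma. \tag{1}$$

### 2.3. A Polynomial-Time Algorithm

Problem (1) is nonconvex. To avoid it, we label the aggressive treatment $+1$ and use the following condition.

**Assumption 4.** For every $t$ and $h$, the function $\Delta_t(h,\cdot)$ is nonincreasing and $\Delta_t(h,0)\ge0\ge\Delta_t(h,1)$.

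By the envelope theorem, this holds if, for every $\gamma$, giving $+1$ and then following $D^*_\gamma$ yields at least as much expected benefit and risk as giving $-1$ and then following $D_\gamma^*$.

Let $\mathcal G_t$ be a reproducing kernel Hilbert space on $\mathcal H_t\times[0,1]$ with a bounded kernel, whose members are continuous in $\gamma$. Let $\mathcal C_t\subseteq\mathcal G_t$ be nonempty, closed and convex. The default is $\mathcal C_t=\mathcal G_t$. Define the *indifference point* of $f\in\mathcal G_t$ by

$$\iota(f,h)=\begin{cases}0,& f(h,0)\le0,\\ 1,& f(h,0)>0\text{ and }f(h,1)\ge0,\\ \text{the zero of }f(h,\cdot)\text{ found by bisection},&\text{otherwise.}\end{cases}$$

*Indifference-point learning* (IPL) starts from the element $\hat f_{t,0}$ of least norm in $\mathcal C_t$. For patients $i=1,\ldots,n$, it performs the following steps at all stages together.

1. Put $g_{t,i}=\iota(\hat f_{t,i-1},\cdot)$ and $\gamma_{it}=g_{t,i}(H_{it})$.
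2. Form the response
$$Z_{it}=\frac{A_{it}\,O_{i,\gamma_{it}}}{p(A_{it}\mid H_{it})}\prod_{s>t}\frac{\mathbb I\{A_{is}=\mathrm{sign}(\gamma_{is}-\gamma_{it})\}}{p(A_{is}\mid H_{is})}.$$
3. For a fixed $\lambda_t>0$, update
$$\hat f_{t,i}=\arg\min_{f\in\mathcal C_t}\ \sum_{j\le i}\{Z_{jt}-f(H_{jt},\gamma_{jt})\}^2+\lambda_t\|f\|^2.$$

The output is $\widehat D_{t,\gamma}(h)=\mathrm{sign}\{\hat g_t(h)-\gamma\}$, where $\hat g_t(h)$ is a median of $g_{t,1}(h),\ldots,g_{t,n}(h)$. With $d$ features and the default $\mathcal C_t$, each update needs one bisection and $O(d^2)$ further operations.

Ordinary regression tries to fit the size of the contrast, and errors in size can move the fitted boundary. IPL instead chooses each patient's weight so that the current fit vanishes. Near the true boundary, multiplying the contrast by a bounded positive factor does little harm.

### 2.4. Choosing the Weight Using the Risk Constraint

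On an independent sample of $n$ patients, let $\mathcal R_n(D)$ be the average of $RW(D)$. Let $\hat\gamma$ be the smallest $\gamma$ with $\mathcal R_n(\widehat D_\gamma)\le\tau$. The calibrated regimen $\widehat D^\tau$ is $\widehat D_1$ if no such weight exists, and $\widehat D_0$ if $\hat\gamma=0$.

Otherwise, we randomize at baseline between the regimens that treat when $\hat g_t>\hat\gamma$ and when $\hat g_t\ge\hat\gamma$, so that $\mathcal R_n(\widehat D^\tau)=\tau$. The randomization affects only patients tied at the threshold.

## 3. Theoretical Results

Fast rates are usually derived from a margin condition. A hard margin that is uniform in $\gamma$ is not available here. For example, Assumption 6 of Liu et al. (2023) implies $|\Delta_t(H_t,\gamma)|\ge1/K_1$ almost surely for each $\gamma$. By continuity the contrast then never changes sign, so the optimal risk is constant along the path, contrary to their Assumption 4. A binding constraint requires some patients to pass through indifference.

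We therefore measure how quickly they pass through it:

$$\zeta_t(h)=\inf_{u>0}\frac{u}{\mathrm{Leb}\{\gamma\in[0,1]:|\Delta_t(h,\gamma)|\le u\}},\qquad \omega(\zeta)=\sum_{t=1}^T\int_0^1P^{D^*_\gamma}\{\zeta_t(H_t)<\zeta\}\,d\gamma.$$

At the last stage the contrast is affine in $\gamma$, and $\zeta_T(h)\ge\frac14\max\{|\Delta_T(h,0)|,|\Delta_T(h,1)|\}$. Thus $\zeta_T(h)$ is small only if treatment has little effect on *both* outcomes.

**Theorem 1.** Under Assumptions 1–3, path O-learning satisfies, for every $\zeta\in(0,2]$,

$$E\,\mathcal E(\widehat{\mathbf D})\le2\inf_{\mathbf D\in\mathbb D}\mathcal E(\mathbf D)+\frac{\zeta\,\omega(\zeta)}2+\frac{CTV\log(nT)}{\zeta\,c^T\,n}.$$

Suppose $\mathbb D$ contains the optimal path. If $\omega(\zeta)=0$ for some $\zeta>0$, the average regret is $O(\log n/n)$. If $\omega(\zeta)=O(\zeta^\alpha)$, it is $O\{(\log n/n)^{(1+\alpha)/(2+\alpha)}\}$, which is faster than $n^{-2/3}$ whenever $\alpha>1$. The estimator uses neither $\zeta$ nor $\alpha$.

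When $R=-Y$, we have $\zeta_t=|\Delta_t|$, and the theorem reduces to a classical margin bound. In that case the order $V/(\zeta n)$ cannot in general be improved (Massart and Nédélec 2006).

We next turn to IPL. For $f\in\mathcal G_t$ and $K\ge1$, define the approximation error

$$\mathcal A_t(f,K)=E\sup_{\gamma}\big(\Delta_t^2-2\Delta_tf+f^2/K\big)_+(H_t,\gamma).$$

For $K=1$, the integrand is the usual squared error $(\Delta_t-f)^2$. For general $K$, it vanishes whenever

$$f(h,\gamma)=a(h,\gamma)\,\Delta_t(h,\gamma)\quad\text{for some measurable }a\text{ with }1\le a\le K. \tag{2}$$

The factor $a$ need not be smooth or estimable. If $f$ and $\Delta_t$ have the same sign, and both decrease in $\gamma$ with slopes bounded away from zero and infinity, then a multiple of $f$ satisfies (2).

As an example, suppose that the first treatment takes effect with an arbitrary adherence probability $s(h_1)$, bounded away from zero. When it does, it adds $\beta^\top x$ to the benefit and $1-\beta^\top x$ to the risk, and it has a delayed effect $\psi(\gamma)$ on the optimal continuation value. Then

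$$\Delta_1(h_1,\gamma)=s(h_1)\{\beta^\top x-\gamma+\psi(\gamma)\}.$$

The contrast is as irregular as $s$, but (2) requires a model only for the expression in braces.

Let $\Gamma_t$ be the supremum of $\log\det(I+\mathbf K/\lambda_t)$ over all $n\times n$ kernel matrices $\mathbf K$ of $\mathcal G_t$.

**Theorem 2.** Let Assumptions 1–4 hold. Take any $K_t\ge1$ and $f_t\in\mathcal G_t$ with $f_t/(2K_t)\in\mathcal C_t$, and put

$$\beta_t=c^{1-t}\Big\{\mathcal A_t(f_t,K_t)+\frac{\lambda_t\|f_t\|^2}{2K_tn}\Big\}+\frac{4K_t\Gamma_t}{c^Tn},\qquad \epsilon_n=\sum_{t=1}^T\sqrt{\beta_t}\prod_{s<t}\big(1+2\sqrt{K_s}\big).$$

Then IPL satisfies

$$E\sup_{\gamma\in[0,1]}\mathrm{Reg}_\gamma(\widehat D_\gamma)\le\sqrt2\,\epsilon_n.$$

If also $\zeta_t(h)\ge\zeta>0$ for all $t$ and $h$, then $E\,\mathcal E(\widehat{\mathbf D})\le2\epsilon_n^2/\zeta$.

No condition is placed on the covariate distribution, and the default algorithm does not use $K_t$. For fixed $T$, the theorem gives the following rates.

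- Under (2) with $d$ bounded features and bounded $\|f_t\|$, we have $\Gamma_t=O(d\log n)$ at $\lambda_t=1$. Hence $\epsilon_n^2=O(c^{-T}d\log n/n)$.
- Under (2) with $\Gamma_t=O\{(n/\lambda_t)^b\}$, taking $\lambda_t=n^{b/(1+b)}$ gives $\epsilon_n^2=O(n^{-1/(1+b)})$. This is the usual rate of correctly specified kernel ridge regression.
- Suppose only that $f_t\Delta_t\ge\Delta_t^2$, which allows any proportion of nonresponders. Then $\mathcal A_t\le\|f_t\|_\infty^2/K_t$. In finite dimension, the choice $K_t=(n/\log n)^{2^{t-T-1}}$ gives $\epsilon_n=O\{(\log n/n)^{2^{-T-1}}\}$ for the default algorithm.

One fit serves all risk thresholds.

**Corollary 1.** In the setting of Theorem 2, for every $\xi>0$,

$$E\sup_{\tau\ge\min_D\mathcal R(D)+\xi}\max\big\{\mathcal Y^*(\tau)-\mathcal Y(\widehat D^\tau),\ \mathcal R(\widehat D^\tau)-\tau\big\}\le C(1+\xi^{-1})\Big(\epsilon_n+\sqrt{\frac{\log n}{c^Tn}}\Big).$$

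In parametric models, the fitted rules can be kept inside the model, and the fast rate holds at every weight. For $0<l\le L$, take

$$\mathcal C_t=\Big\{f\in\mathcal G_t: f(h,0)\ge0\ge f(h,1),\ \ l\le\frac{f(h,\gamma)-f(h,\gamma')}{\gamma'-\gamma}\le L\ \text{ for all }h\text{ and }\gamma<\gamma'\Big\}.$$

Replace the median by $\hat g_t=\iota(\bar f_t,\cdot)$, where $\bar f_t=n^{-1}\sum_i\hat f_{t,i-1}$. The fitted rule is then $\mathrm{sign}\,\bar f_t(h,\gamma)$.

**Corollary 2.** Use this version of IPL in Theorem 2, with finite-dimensional $\mathcal G_t$. Suppose that $\Delta_t(h,\gamma)-\Delta_t(h,\gamma')\ge\zeta(\gamma'-\gamma)$ for $\gamma<\gamma'$, where $\zeta>0$. Suppose also that the zero $g_t(H_t)$ of $\Delta_t(H_t,\cdot)$ has a density bounded by $M$. Then

$$E\sup_\gamma\mathrm{Reg}_\gamma(\widehat D_\gamma)\le8M\Lambda\Big(\frac{L}{l\zeta}\Big)^2\epsilon_n^2.$$

Here $\Lambda<\infty$ is a constant such that $\|\varphi\|_{L^\infty}^2\le\Lambda\|\varphi\|_{L^2}^2$ for all $\varphi=f(H_t,g_t(H_t))$, $f\in\mathcal G_t$, and all $t$. The bound holds for either way of breaking ties.

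Under (2), the calibrated regimen is therefore within $O(\log n/n)$ of the frontier in expectation, for every $\tau$.

Now consider $m$ risks $R^1,\ldots,R^m$ with values and thresholds $\tau_j$ in $[-1,1]$. These may be stagewise or cumulative. Suppose some regimen satisfies all constraints with a known slack $\xi>0$, and put $B=1+2/\xi$. For a probability vector $u$, use the risk $\sum_ju_jR^j$, and include $u$ as an argument of the kernel and in the supremum defining $\mathcal A_t$.

We update multipliers by exponential weights, as in Le, Voloshin, and Yue (2019), within the same pass. Before patient $i$, set

$$\pi_{ij}\propto\exp\Big(\nu\sum_{i'<i}G_{i'j}\Big)\quad(0\le j\le m),\qquad \kappa_i=B(\pi_{i1},\ldots,\pi_{im}),\qquad \nu=c^T\sqrt{\frac{\log(m+1)}{2n}}.$$

Run the IPL step with $u_i=\kappa_i/\|\kappa_i\|_1$. Let $D^{(i)}$ treat when the current indifference point at $(h,u_i)$, computed before this update, exceeds $\|\kappa_i\|_1/(1+\|\kappa_i\|_1)$. Record $G_{i0}=0$ and $G_{ij}=R_i^jW_i(D^{(i)})-\tau_j$. Let $\bar D$ be the uniform mixture of the $D^{(i)}$.

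**Corollary 3.** Let Assumptions 1–3 hold, and let Assumption 4 hold for every $u$. If $\mathcal Y^*$ is the optimal constrained benefit, then

$$E\max\Big\{\mathcal Y^*-\mathcal Y(\bar D),\ \max_j\big(\mathcal R^j(\bar D)-\tau_j\big)_+\Big\}\le C(1+\xi^{-1})\Big(\epsilon_n+c^{-T}\sqrt{\frac{\log(m+1)}n}\Big).$$

## 4. Limits of Learning from a Composite Outcome

A *composite-outcome learner* computes $\widehat D_\gamma$ from $\gamma$, the histories, the treatments, and the values $O_{i,\gamma}$. It may randomize and use unlimited computation. For given tuning parameters, all the estimators of $D_\gamma^*$ in Liu et al. (2023) have this form. One stage is enough to show the loss.

Let $H=(X,U)$, where $X$ is uniform on $[-1/4,1/4]$, and let $U$ and $A$ be independent fair signs. Let $\mathcal P_0$ consist of the laws

$$Y=\mathbb I(A=1)\,s(H)g(H)+e_1,\qquad R=\mathbb I(A=1)\,s(H)\{1-g(H)\}+e_2,\qquad g(H)=\tfrac12+X+\theta U.$$

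Here $|\theta|\le1/16$, the function $s$ is measurable with values in $[1/24,1/2]$, and the errors are independent with density $2\cos^2(\pi e)$ on $[-1/2,1/2]$. Since $\Delta=s(g-\gamma)$, every optimal rule is linear.

**Theorem 3.** There are a universal $c_0>0$ and a prior on $\mathcal P_0$, depending only on $n$, with the following property. For every $\gamma\in[0,1]$ and every composite-outcome learner,

$$E\inf_{\gamma'\in[3/8,5/8]}\mathrm{Reg}_{\gamma'}(\widehat D_\gamma)\ge c_0n^{-2/3}.$$

In particular, $\sup_{\mathcal P_0}E\,\mathcal E(\widehat{\mathbf D})\ge c_0n^{-2/3}/4$. In contrast, IPL attains

$$\sup_{\mathcal P_0}E\sup_\gamma\mathrm{Reg}_\gamma(\widehat D_\gamma)\le C\log n/n.$$

The same prior works at every weight, so the loss is not due to an unlucky choice of $\gamma$. The infimum over $\gamma'$ shows that the fitted regimen falls short of this part of the frontier, rather than merely moving along it.

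Our computational bound uses the statistical query model (Kearns 1998). A learner adaptively requests expectations of functions with values in $[-1,1]$ and receives answers that are accurate to a given tolerance.

**Theorem 4.** Fix an integer $r\ge6$, put $k=4r$, and let $N$ be sufficiently large. Each of settings (a) and (b) below contains a family of one-stage trials, with $H$ uniform on $\{-1,1\}^N$, that has two properties.

1. Condition (2) holds with $K=21k$ for a function linear in $(1,h,\gamma)$ whose coefficients have Euclidean norm at most $k$.
2. For any learner making at most $N^{r/4}$ queries of tolerance $N^{-r/4}$, there are a member of the family and valid answers under which $\mathrm{Reg}_{\gamma_0}\ge2^{-k}/(32k)$ with probability at least $1/2$.

(a) Assumption 4 holds, $\gamma_0=1/2$, and queries are functions of $(H,A,O_{1/2})$.

(b) Assumption 4 holds except for the requirement $\Delta(h,0)\ge0$, $\gamma_0=1/4$, and queries are arbitrary functions of $(H,A,Y,R)$.

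Since $r$ is arbitrary, part (a) rules out every statistical query learner for the composite outcome whose cost is polynomial in $N$, $K$ and the inverse accuracy. On the same family, IPL runs in polynomial time and has regret $O(\sqrt{kN\log n/n})$ at all weights. Part (b) shows that, in this computational model, the endpoint condition in Assumption 4 cannot simply be dropped.

## 5. Discussion

The Lagrange function identifies the optimal constrained regimen, but the composite outcome is not an adequate summary of the data for learning it. A small composite effect may mean that benefit and risk nearly balance, or that the patient responds weakly to treatment. Observing both outcomes separates these two explanations.

Several limitations remain. The fast rates concern distance to the frontier, while the error in meeting a given threshold remains of order $n^{-1/2}$, up to a logarithm. The model must describe how the rules vary with the weight. Theorem 1 comes without an efficient algorithm, and the bound in Theorem 2 grows by a factor $1+2\sqrt{K_t}$ per stage, which we have not shown to be necessary. Theorem 4 concerns statistical query learners only. Finally, we assume known assignment probabilities and have not studied finite-sample performance numerically.

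## Supplementary Materials

### S.1. Preliminaries

Put $\ell_{t,\gamma}=|\Delta_t(H_t,\gamma)|\,\mathbb I\{D_t(H_t)\ne D^*_{t,\gamma}(H_t)\}$. Let $E^{a,D}$ refer to giving $a$ at stage $t$ and following $D$ afterwards. Telescoping the Bellman equations gives

$$\mathrm{Reg}_\gamma(D)=\sum_tE^D[\ell_{t,\gamma}],\qquad Q_{t,\gamma}(H_t,a)-E^{a,D}[O_\gamma\mid H_t]=\sum_{s>t}E^{a,D}[\ell_{s,\gamma}\mid H_t]. \tag{S1}$$

For $\varphi\ge0$ and $s>t$, inverse probability weighting gives

$$E^D\varphi(H_t)\le c^{1-t}E\varphi(H_t),\qquad E^{a,D}[\varphi(H_s)\mid H_t]\le c^{t-s}E[\varphi(H_s)\mid H_t]. \tag{S2}$$

The next lemma is an offset symmetrization bound in the style of Liang, Rakhlin, and Sridharan (2015). We write $P_n$ for the empirical measure.

**Lemma 1.** Let $\mathcal F$ be a class of functions bounded by $b$ in absolute value. Suppose that on every sample it has an $L^1(P_n)$ net of radius $b/n$ consisting of at most $\mathcal N$ functions bounded by $b$. For $0<\eta\le1/b$,

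$$E\sup_{f\in\mathcal F}\{(P-P_n)f-\eta Pf^2\}\le\frac{5\log\mathcal N+6}{\eta n}.$$

*Proof.* Put $\tilde f=f-\eta f^2/2$. The expression in braces equals $(P-P_n)\tilde f-\frac\eta2(P+P_n)f^2$. By symmetrization with independent signs $\sigma_i$, its expected supremum is at most

$$2E\sup_f\frac1n\sum_i\Big(\sigma_i\tilde f_i-\frac\eta2f_i^2\Big).$$

Each summand is 3-Lipschitz in $f_i$, so passing to the net costs at most $6b/n\le6/(\eta n)$. Since $|\tilde f|\le\frac32|f|$, we have $E_\sigma\exp\{\frac{4\eta}9\sum_i(\sigma_i\tilde f_i-\frac\eta2f_i^2)\}\le1$. The expected maximum of the sum over the net is therefore at most $9\log\mathcal N/(4\eta)$. ∎

### S.2. Proof of Theorem 1

Put $F_{\mathbf D}=\int_0^1O_\gamma\{W(D^*_\gamma)-W(D_\gamma)\}\,d\gamma$. Then $PF_{\mathbf D}=\mathcal E(\mathbf D)$ and $|F_{\mathbf D}|\le c^{-T}$. We first bound the second moment by the mean.

Let $J_t$ be the set of $\gamma$ for which $A_s=D_{s,\gamma}(H_s)=D^*_{s,\gamma}(H_s)$ for all $s<t$, while $D_{t,\gamma}(H_t)\ne D^*_{t,\gamma}(H_t)$. These sets are disjoint, and $J_t$ is determined by $H_t$. Write $L_t=\mathrm{Leb}(J_t)$ and $w_t=\prod_{s<t}p(A_s\mid H_s)^{-1}$.

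Outside $\bigcup_tJ_t$, the weights $W(D^*_\gamma)$ and $W(D_\gamma)$ agree. On $J_t$, at most one is nonzero, each is at most $c^{-T}$, and each has conditional mean $w_t$ given $H_t$. Applying Cauchy–Schwarz to the sum over $t$ and to each integral,

$$PF_{\mathbf D}^2\le T\sum_tE\Big[L_t\int_{J_t}\{W(D^*_\gamma)-W(D_\gamma)\}^2d\gamma\Big]\le2Tc^{-T}\sum_tE[w_tL_t^2].$$

Keeping only first disagreements in (S1) gives $\mathcal E(\mathbf D)\ge\sum_tE[w_t\int_{J_t}|\Delta_t(H_t,\gamma)|\,d\gamma]$. When $\zeta_t(H_t)\ge\zeta$,

$$\int_{J_t}|\Delta_t|\,d\gamma\ge\int_0^\infty(L_t-u/\zeta)_+\,du=\zeta L_t^2/2.$$

On the complementary event we use $L_t^2\le L_t$ and $\sum_tE[w_tL_t\mathbb I\{\zeta_t(H_t)<\zeta\}]\le\omega(\zeta)$. Thus, with $\eta=\zeta c^T/(8T)$,

$$\eta PF^2_{\mathbf D}\le\mathcal E(\mathbf D)/2+\zeta\omega(\zeta)/4. \tag{S3}$$

Next, $|F_{\mathbf D}-F_{\mathbf D'}|\le c^{-T}\sum_t\mathrm{Leb}\{\gamma:D_{t,\gamma}(H_t)\ne D'_{t,\gamma}(H_t)\}$. Under any probability measure, a class of VC dimension $v$ has a net of disagreement radius $\varepsilon$ and size at most $e(v+1)(2e/\varepsilon)^v$ (Haussler 1995). Apply this to each stage under $P_n\times\mathrm{Leb}$ with $\varepsilon=1/(nT)$. Lemma 1 then holds with $b=c^{-T}$ and $\log\mathcal N\le CV\log(nT)$.

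For any fixed $\mathbf D\in\mathbb D$, (1) gives $P_nF_{\widehat{\mathbf D}}\le P_nF_{\mathbf D}$. Lemma 1 and (S3) yield

$$\tfrac12E\,\mathcal E(\widehat{\mathbf D})\le\mathcal E(\mathbf D)+\frac{\zeta\omega(\zeta)}4+\frac{5\log\mathcal N+6}{\eta n}.$$

Taking the infimum over $\mathbf D$ completes the proof. ∎

### S.3. Proof of Theorem 2

Define

$$\delta_{t,i}(h)=|\Delta_t(h,g_{t,i}(h))|,\qquad e_t^2=\frac1n\sum_iE\,\delta_{t,i}(H_{it})^2.$$

*Step 1: a mistake costs at most the contrast at the threshold.* Consider a rule that treats when $g>\gamma$ and does not treat when $g<\gamma$, with ties broken arbitrarily. If it treats although $\Delta_t(h,\gamma)<0$, then $g\ge\gamma$, so $\Delta_t(h,g)\le\Delta_t(h,\gamma)$. The other kind of mistake is symmetric. Hence

$$\ell_{t,\gamma}\le|\Delta_t(H_t,g)|\quad\text{for every }\gamma. \tag{S4}$$

*Step 2: bias and variance of the response.* Let $E_{it}$ denote expectation given patients $1,\ldots,i-1$ and $H_{it}$. Under this conditioning $\gamma_{it}$ is fixed. The mean $E_{it}Z_{it}$ is the contrast in $O_{\gamma_{it}}$ when later treatments follow $\mathrm{sign}(g_{s,i}-\gamma_{it})$. Write

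$$E_{it}Z_{it}=\Delta_t(H_{it},\gamma_{it})+b_{it}.$$

By (S1), $b_{it}$ is a difference of two nonnegative continuation losses, so it is bounded in absolute value by the larger one. By (S4), Jensen's inequality and (S2),

$$|b_{it}|\le\sum_{s>t}\{c^{t-s}E_{it}\,\delta_{s,i}(H_{is})^2\}^{1/2}.$$

Put $\bar b_t^2=n^{-1}\sum_iEb_{it}^2$. Minkowski's inequality gives

$$\bar b_t\le\sum_{s>t}c^{(t-s)/2}e_s. \tag{S5}$$

The product over $s>t$ in $Z_{it}$ is at most $c^{t-T}$ and has conditional mean one given also $A_{it}$. Therefore $E_{it}Z_{it}^2\le\sigma_t^2:=2c^{t-T-1}$.

*Step 3: the regression can explain very little.* Fix $t$ and drop it from the notation. Let $z_i=(H_i,\gamma_i)$, let $\phi_i$ be its kernel feature, and put $\Delta_i=\Delta(z_i)$. Define

$$\Psi_i(f)=\sum_{j\le i}\{2Z_jf(z_j)-f(z_j)^2\}-\lambda\|f\|^2,\qquad \Phi_i=\max_{f\in\mathcal C}\Psi_i(f)=\Psi_i(\hat f_i).$$

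Let $\Sigma_i=\lambda I+\sum_{j\le i}\phi_j\otimes\phi_j$, $v_i=\langle\phi_i,\Sigma_{i-1}^{-1}\phi_i\rangle$ and $m_i=\hat f_{i-1}(z_i)$. First-order optimality on the convex set $\mathcal C$ gives, for $f\in\mathcal C$,

$$\Psi_{i-1}(f)\le\Phi_{i-1}-\|f-\hat f_{i-1}\|_{\Sigma_{i-1}}^2.$$

The number $x=f(z_i)-m_i$ satisfies $x^2\le v_i\|f-\hat f_{i-1}\|^2_{\Sigma_{i-1}}$. Hence

$$\Phi_i-\Phi_{i-1}\le\max_x\Big\{2Z_i(m_i+x)-(m_i+x)^2-\frac{x^2}{v_i}\Big\}=\frac{v_iZ_i^2+2Z_im_i-m_i^2}{1+v_i}.$$

If $v_i=0$, then $x=0$ and the same bound holds.

The choice of $\gamma_i$ ensures that $m_i\Delta_i\le0$. Indeed, either $m_i=0$, or $\gamma_i=0$ and $m_i\le0\le\Delta_i$, or $\gamma_i=1$ and $m_i\ge0\ge\Delta_i$. It follows that

$$E_{it}(2Z_im_i-m_i^2)\le2b_im_i-m_i^2\le b_i^2.$$

Also, $v_i$ is fixed under $E_{it}$, and the matrix determinant lemma gives $\sum_iv_i/(1+v_i)\le\sum_i\log(1+v_i)\le\Gamma$. Since $\Phi_0\le0$,

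$$E\Phi_n\le\sigma^2\Gamma+n\bar b^2. \tag{S6}$$

Stopping each bisection once $|m_i|\le1/n$ would add at most 4 to this bound, so exact roots are not needed.

*Step 4: wrong thresholds would leave much to explain.* Let $f$ be the comparator in the theorem and put $\eta=1/(2K)$. Since $\eta f\in\mathcal C$, we have $\Phi_n\ge\Psi_n(\eta f)$. Using $2b_i\eta f(z_i)\ge-b_i^2-\eta^2f(z_i)^2$,

$$E_{it}\{2Z_i\eta f(z_i)-\eta^2f(z_i)^2\}\ge\eta\{2\Delta_if(z_i)-f(z_i)^2/K\}-b_i^2.$$

By the definition of $\mathcal A$, summing over $i$ gives

$$E\Phi_n\ge\eta n\{e^2-\mathcal A(f,K)\}-n\bar b^2-\lambda\eta^2\|f\|^2.$$

Combining this with (S6) and restoring the stage index,

$$e_t^2\le\mathcal A_t(f_t,K_t)+\frac{\lambda_t\|f_t\|^2}{2K_tn}+\frac{2K_t\sigma_t^2\Gamma_t}n+4K_t\bar b_t^2.$$

*Step 5: propagation over stages.* Put $x_t=c^{(1-t)/2}e_t$. The last display and (S5) give $x_t\le\sqrt{\beta_t}+2\sqrt{K_t}\sum_{s>t}x_s$. Thus

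$$\sum_{s\ge t}x_s\le\sqrt{\beta_t}+(1+2\sqrt{K_t})\sum_{s>t}x_s,\qquad\text{and so}\qquad\sum_tx_t\le\epsilon_n. \tag{S7}$$

*Step 6: the median.* Let $\hat\delta_t(h)=|\Delta_t(h,\hat g_t(h))|$. By monotonicity, at least half of the $\delta_{t,i}(h)$ are at least $\hat\delta_t(h)$. Since $g_{t,i}$ is independent of patient $i$, a new history $H_t$ satisfies $E\hat\delta_t(H_t)^2\le2e_t^2$. By (S1), (S2) and (S4), for either tie rule,

$$\sup_\gamma\mathrm{Reg}_\gamma(\widehat D_\gamma)\le\rho:=\sum_tc^{(1-t)/2}\|\hat\delta_t\|_{L^2},\qquad E\rho\le\sqrt2\,\epsilon_n. \tag{S8}$$

A mistake at $(h,\gamma)$ requires $|\Delta_t(h,\gamma)|\le\hat\delta_t(h)$. If $\zeta_t(h)\ge\zeta$, the integral of the loss over such $\gamma$ is at most $\hat\delta_t(h)^2/\zeta$. Hence $E\,\mathcal E(\widehat{\mathbf D})\le2\sum_tx_t^2/\zeta\le2\epsilon_n^2/\zeta$. ∎

### S.4. Proofs of the Corollaries

*Corollary 1.* We may assume $\log n\le c^Tn$, since otherwise the bound is trivial. Condition on the training sample, and let $d=\sup_\gamma|\mathcal R_n(\widehat D_\gamma)-\mathcal R(\widehat D_\gamma)|$. By taking left limits, $d$ also bounds the deviation under the other tie rule.

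A trajectory follows $\widehat D_\gamma$ for $\gamma$ in a half-open interval, intersected with $[0,1]$. The functions $\pm RW(\widehat D_\gamma)$ therefore have at most $4n+2$ distinct restrictions to a sample. They are bounded by $c^{-T}$, and so are their second moments. Lemma 1 with $\eta=(c^T\log n/n)^{1/2}$ gives $Ed\le C\{\log n/(c^Tn)\}^{1/2}$.

Let $r=\{\mathcal Y^*(\tau)-\mathcal Y(\widehat D^\tau)\}_+\le2$. The regimen $\widehat D_1$ never treats, and by Assumption 4 it minimizes the risk. There are three cases.

- If no weight is empirically feasible, then $\widehat D^\tau$ is feasible and $d\ge\xi$. Hence $r\le2d/\xi$.
- If $\hat\gamma=0$, then $r\le\rho$ and the violation is at most $d$.
- Otherwise $|\mathcal R(\widehat D^\tau)-\tau|\le d$. Comparing with feasible regimens in (S8) gives $(1-\hat\gamma)r\le\rho+d$. Comparing with $\widehat D_1$ gives $\hat\gamma\xi\le\rho+d+2(1-\hat\gamma)$, that is, $\xi\le\rho+d+(2+\xi)(1-\hat\gamma)$. Multiplying by $r$ yields $\xi r\le(4+\xi)(\rho+d)$.

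Taking the supremum over $\tau$ and then expectations proves the claim. ∎

*Corollary 2.* For $f\in\mathcal C_t$, the point $\iota(f,h)$ is the unique zero of $f(h,\cdot)$. Since $\bar f_t\in\mathcal C_t$,

$$l\,|\hat g_t(h)-g_t(h)|\le|\bar f_t(h,g_t(h))|\le\frac Ln\sum_i|g_{t,i}(h)-g_t(h)|\le\frac L{\zeta n}\sum_i\delta_{t,i}(h).$$

The variables $f(H_t,g_t(H_t))$ form a finite-dimensional space of bounded functions, so $\Lambda$ exists. Thus $u_t=\|\hat g_t-g_t\|_{L^\infty}$ satisfies $Eu_t^2\le\Lambda\{L/(l\zeta)\}^2e_t^2$.

A mistake at $\gamma$ requires $|g_t(H_t)-\gamma|\le u_t$. This event has probability at most $2Mu_t$, and the mistake costs at most $4u_t$. By (S1) and (S2), $\sup_\gamma\mathrm{Reg}_\gamma(\widehat D_\gamma)\le8M\sum_tc^{1-t}u_t^2$. Now apply (S7). ∎

*Corollary 3.* The vector $u_i$ depends only on earlier patients, so Steps 1–5 of Section S.3 apply unchanged. Let $\rho_i$ be the regret of $D^{(i)}$ for the outcome $(Y-\kappa_i^\top R)/(1+\|\kappa_i\|_1)$. By (S1), (S2), (S4) and (S7), $n^{-1}\sum_iE\rho_i\le\epsilon_n$. Comparison with feasible regimens gives

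$$\mathcal Y^*\le\mathcal Y(D^{(i)})-\kappa_i^\top\{\mathcal R(D^{(i)})-\tau\}+(1+B)\rho_i.$$

The gains satisfy $|G_{ij}|\le2c^{-T}$, and for $j\ge1$ their conditional means are $\mathcal R^j(D^{(i)})-\tau_j$. Put $a_n=2c^{-T}\{2\log(m+1)/n\}^{1/2}$. The exponential weights bound (Cesa-Bianchi and Lugosi 2006, Theorem 2.2) gives

$$\max_j\frac1n\sum_iG_{ij}\le\frac1n\sum_{i,j}\pi_{ij}G_{ij}+a_n.$$

By Hoeffding's lemma, replacing the gains on the left by their conditional means raises the expected maximum by at most $a_n$. With $v=\max_j(\mathcal R^j(\bar D)-\tau_j)_+$, we obtain

$$E\{\mathcal Y^*-\mathcal Y(\bar D)+Bv\}\le(1+B)\epsilon_n+2Ba_n.$$

Mixing $\bar D$ with the strictly feasible regimen, the latter with weight $v/(v+\xi)$, gives a feasible regimen. Hence $\mathcal Y^*-\mathcal Y(\bar D)\ge-2v/\xi$. The quantity in braces therefore dominates both $v$ and $\mathcal Y^*-\mathcal Y(\bar D)$. ∎

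### S.5. Proof of Theorem 3

*Upper bound.* The function $f=(g-\gamma)/2$ is linear in $(1,X,U,\gamma)$ and satisfies (2) with $K=12$. Apply Corollary 2 with $\lambda=1$, $l=L=1/48$, $\zeta=1/24$ and $M=2$. The variables $f'(H,g(H))$, $f'\in\mathcal G$, lie in the span of $1,X,U$, so $\Lambda$ is universal. The set $\mathcal C$ is a polyhedron, so each update is a quadratic program.

*Reduction to estimating $\theta$.* For a fitted rule, let $q_u$ be the proportion treated given $U=u$, and put $\hat\theta=(q_1-q_{-1})/4$. For $\gamma'\in[3/8,5/8]$, the optimal proportions are $q_u^*=3/2-2\gamma'+2\theta u$.

Given $U=u$, the fitted and optimal rules disagree with probability at least $|q_u-q_u^*|$. Also $P(|g-\gamma'|\le x\mid U=u)\le4x$. Therefore

$$\mathrm{Reg}_{\gamma'}\ge\frac1{48}\sum_u\int_0^\infty(|q_u-q_u^*|-4x)_+\,dx=\frac1{384}\sum_u(q_u-q_u^*)^2\ge\frac{(\hat\theta-\theta)^2}{48}. \tag{S9}$$

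*The prior.* Divide $[-1/4,1/4]$ into $\lceil8n^{1/3}\rceil$ cells of equal width $\delta$. Then $n^{-1/3}/18\le\delta\le n^{-1/3}/16$. Let $\xi_0$ and $\xi_{j,u}$ be independent with density $\cos^2(\pi\xi/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Set $\theta=\delta\xi_0$, and set $s=e^{\xi_{j,u}}/8$ when $X$ is in cell $j$ and $U=u$. This prior is supported on $\mathcal P_0$ and does not involve $\gamma$.

*A direction with little information.* Fix $\gamma$. Put $z=1/2+X-\gamma$, and let $z_j$ be its value at the center of cell $j$. Given $A=1$, the mean of $O_\gamma$ is $\mu=s(z+\theta U)$. Consider the directional derivative

$$\partial=\frac{\partial}{\partial\theta}-\sum_{j:|z_j|\ge\delta}\ \sum_{u=\pm1}\frac u{z_j}\frac{\partial}{\partial\xi_{j,u}}.$$

On cells with $|z_j|\ge\delta$, we have $\partial\mu=sU(z_j-z-\theta U)/z_j$. On the other cells, $\partial\mu=sU$. In both cases $|\partial\mu|\le\min(1,\delta/|z_j|)$.

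At most two centers have $|z_j|<\delta$, and the sum of $\delta^2/z_j^2$ over the others is at most $\pi^2/3<4$. Each cell has probability $2\delta$, so $E(\partial\mu)^2\le12\delta$.

Each error has location information $4\pi^2$, and convolution cannot increase information. Thus $(1-\gamma)e_1-\gamma e_2$ has location information at most $16\pi^2$. In the direction $\partial$, the sample of composite outcomes has information at most $96\pi^2n\delta$, and the prior has information at most $9\pi^2/\delta^2$.

We finish with the van Trees argument (Gill and Levit 1995). The joint density $p$ of parameters and data is continuously differentiable and compactly supported in the parameters. Integration by parts gives $\int(\hat\theta-\theta)\,\partial p=1$. The scores of the prior and of the observations are orthogonal, so Cauchy–Schwarz yields

$$E(\hat\theta-\theta)^2\ge\frac1{\pi^2(96n\delta+9\delta^{-2})}\ge\frac{n^{-2/3}}{3000\,\pi^2}.$$

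With (S9), this proves the first claim. Integrating over $\gamma\in[3/8,5/8]$ proves the second. ∎

### S.6. Proof of Theorem 4

Let $A$ be a fair sign independent of $H$, and let $Y=R=0$ when $A=-1$. For $S\subseteq\{1,\ldots,N\}$ of size $k$, let $j_S(h)$ count the coordinates in $S$ that equal $-1$. This count is linear in $(1,h)$. With $\chi_J(h)=\prod_{j\in J}h_j$, define

$$I_S=\mathbb I(j_S=0)=2^{-k}\sum_{J\subseteq S}\chi_J,\qquad G_S=2^{-k}\sum_{J\subseteq S,\,|J|>r}\chi_J.$$

Hoeffding's inequality gives $|I_S-G_S|\le P\{\mathrm{Bin}(k,1/2)\le k/4\}\le e^{-k/8}<1/16$.

For $S$ drawn uniformly, $P(J\subseteq S)\le(k/N)^{|J|}$. Write $\langle\cdot,\cdot\rangle$ for the inner product under the law of $H$. For $|\varphi|\le1$, Cauchy–Schwarz and Parseval's identity give

$$E_S\langle\varphi,G_S\rangle^2\le2^{-k}\sum_{|J|>r}P(J\subseteq S)\langle\varphi,\chi_J\rangle^2\le2^{-k}(k/N)^r. \tag{S10}$$

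*Family (a).* Put

$$g=\frac12+\frac{1-2j_S}{4k},\qquad \mu=\frac{2G_S-1}{16k},\qquad s=\frac{\mu}{g-1/2}.$$

Then $0<g<1$. Both $\mu$ and $g-1/2$ are positive when $I_S=1$ and negative otherwise, and $1/(10k)\le s\le1/2$.

Given $H$ and $A=1$, draw independent $V_1,V_2\in\{-1/2,1/2\}$ with means $s/2$ and $\mu$. Set $Y=V_1+V_2$ and $R=V_1-V_2$. Then $O_{1/2}=V_2$ and $\Delta=s(g-\gamma)$. Assumption 4 holds, and $f=(g-\gamma)/2$ has property 1.

*Family (b).* Given $H$ and $A=1$, draw a Bernoulli variable $V_0$ with mean $\tilde g=1/4+G_S/2$. Set $Y=V_0-1/3$ and $R=1-V_0$. Then $\Delta=\tilde g-(1+2\gamma)/3$, which is decreasing in $\gamma$ and negative at $\gamma=1$.

Let $g^\circ$ be the constant value of $\tilde g$ on $\{I_S=1\}$, and take $f=g^\circ-(1+2\gamma)/3-j_S$. On that set, $f=\Delta$. Elsewhere $-(k+1)\le f\le\Delta\le-5/96$. Hence $f$ has property 1.

*Indistinguishability.* In each family, define a null law for the queried variables by replacing $G_S$ with zero in the mean of $V_2$ or $V_0$. These variables are binary. The expectation of any query under $S$ therefore differs from its null expectation by $\langle\varphi,G_S\rangle$, where $|\varphi|\le1$ and $\varphi$ does not depend on $S$.

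Fix the learner's internal randomness and answer all queries by their null expectations. This determines the queries and an output rule, whose treatment probability we denote by $\pi(h)$. By (S10) and Markov's inequality, outside an event of $S$-probability at most

$$k^rN^{-r/4}+64\cdot2^k(k/N)^r,$$

all the answers are valid and $|\langle\pi,G_S\rangle|\le2^{-k}/8$. For large $N$, the displayed bound is at most $1/2$.

In both families, $\Delta(\cdot,\gamma_0)=a(2G_S-1)$ for a constant $a\ge1/(16k)$, and the optimal rule treats exactly when $I_S=1$. Outside the exceptional event,

$$\mathrm{Reg}_{\gamma_0}=a\,\langle 2G_S-1,\,I_S-\pi\rangle\ge a\Big(\frac78\,2^{-k}-2\langle\pi,G_S\rangle\Big)\ge\frac{2^{-k}}{32k}.$$

Averaging over the learner's randomness gives a fixed $S$ with property 2. ∎

The separation in (a) also holds within the query model. With both outcomes and $\tilde H=(1,H^\top)^\top$, the coefficients of $g$ solve

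$$E\big[\mathbb I(A=1)\,\tilde H\{Y-(Y+R)\tilde H^\top\beta\}\big]=0.$$

This is a moment equation of the type used by Kalashnov et al. (2026). Its matrix has smallest eigenvalue at least $1/(20k)$, so $O(N^2)$ queries of inverse polynomial tolerance suffice.
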